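# THE DUAL OF THE ISOTONIC REGRESSION PROBLEM FOR MATRICES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A single function solves the dual of the isotonic regression problem for every convex cost [Barlow and Brunk (1970), Theorem 3.4]. Their production planning problem is a convenient instance. Suppose period $i$ has length $w_i>0$, demand rate $g_i$ and production rate $y_i$ $(i=1,\dots,k)$. Write $G_i=\sum_{j\le i}g_jw_j$ and $Y_i=\sum_{j\le i}y_jw_j$. The problem is

$$\text{Minimize}\quad \sum_{i=1}^k\Theta(y_i)w_i \tag{1.1}$$

$$\text{Subject to}\quad y_i\ge0,\quad Y_i\ge G_i\quad(i=1,\dots,k),\qquad Y_k=G_k .$$

We allow negative $g_i$, but assume that

$$0\le G_i\le G_k\qquad(i=1,\dots,k). \tag{1.2}$$

The decreasing isotonic regression $g^*$, the slope of the taut string, is then nonnegative. It solves (1.1) whatever the convex function $\Theta$ may be.

We ask how much of this invariance remains when $g_i$ and $y_i$ are real symmetric $d\times d$ matrices, and $A\le B$ means that $B-A$ is positive semidefinite. Such constraints arise by duality in the estimation of ordered covariance matrices [cf. Calvin and Dykstra (1991)]. The index set is simply ordered throughout.

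A feasible $y$ is a *plan*. A *cost* is a finite, convex, nondecreasing function $\Theta$ on the matrices $y\ge0$, with $\Theta(0)=0$. It is a *single-index cost* if $\Theta(y)=\theta(\operatorname{tr}My)$ for some $M\ge0$ and some scalar cost $\theta$. Thus any scalar cost of a variance $v^{\mathsf T}yv$ is a single-index cost. A plan $y$ *has factor $\lambda$* for $\Theta$ if

$$\sum_{i=1}^k\Theta(y_i/\lambda)\,w_i\le\sum_{i=1}^k\Theta(z_i)\,w_i\qquad\text{for every plan } z .$$

Let $\lambda(d,k)$ be the infimum of the $\lambda$ such that, for all weights and all data satisfying (1.2), one plan has factor $\lambda$ for all single-index costs. By the theorem of Barlow and Brunk, $\lambda(1,k)=1$. We construct an example, and prove a matching upper bound, which give

$$\frac{d^2}{4}\le\sup_k\lambda(d,k)\le44\,d^2,\qquad\qquad \lambda(d,k)\asymp d\,\min(d,\log k)\quad\text{for }k>4d^2. \tag{1.3}$$

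The implied constants are absolute. For the class of all costs we also obtain a factor independent of $k$. There we do not determine the best order, which lies between $d^2$ and $d^4$.

The extensions of the taut string theorem by Veinott (1971), Kruglyak and Setterqvist (2016) and Vu (2018) concern feasible sets having an exact common minimizer. Calvin and Dykstra (1991) treat matrices, but with one fixed criterion. We know of no earlier bounds on $\lambda(d,k)$. The difficulty is that incomparable matrices have no least upper bound [Kadison (1951)]. For a single finite set of nonnegative matrices, the theorem of John (1948) gives an upper bound which is least up to a factor $d$. The second factor in (1.3) is the price of making such upper bounds isotonic.

Section 2 contains the example and the inequalities which show that it is extremal. Section 3 proves (1.3). In Section 4 we derive the sharp order in John's theorem for nested bodies, and the exact factor for planning the production of $d$ goods. In Section 5 we show that the maximum likelihood estimate of ordered covariance matrices has no bounded factor, even for $d=2$.

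## 2. PROPERTIES OF ISOTONIC MAJORANTS

Write $\langle A,B\rangle=\operatorname{tr}A^{\mathsf T}B$, let $\|\cdot\|$ be the operator norm, and put

$$N=N(d,k)=\min\{16d^2,\ 2d\log 2k\}.$$

The first lemma is a time-varying analogue of a result of Boyd and Doyle (1987). They bound the absolute sum of an impulse response by way of the trace norm of its Hankel matrix, and we borrow that idea. For related bounds on functions of a single matrix, see Nikolski (2006).

**Lemma 2.1:**

Let $T=(T_{ij})$ be a $k\times k$ array of $d\times d$ blocks, with $T_{ij}=0$ for $i>j$ and $\|T\|\le1$. Suppose that for each $l$ the corner $(T_{ij})_{i\le l\le j}$ has rank at most $d$. Then the scalar matrix $\tau_{ij}=\|T_{ij}\|$ satisfies $\|\tau\|^2\le N$.

**Proof:**

It suffices to bound $\sum a_i\tau_{ij}b_j$ for unit vectors $a,b$ with positive entries. Divide $[0,2]$ into consecutive intervals $A_1,B_1,\dots,A_k,B_k$ of lengths $a_1^2,b_1^2,\dots,a_k^2,b_k^2$. For $i\le j$, let $\mu_{ij}(u)$ be the length of
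$$\{x\in A_i:\ 2u-x\in B_j\},$$
and let $\mu_{ij}=0$ for $i>j$. Then

$$\sum_j\mu_{ij}(u)\le a_i^2,\qquad \sum_i\mu_{ij}(u)\le b_j^2,\qquad \int_0^2\mu_{ij}(u)\,du=\tfrac12a_i^2b_j^2\quad(i\le j).$$

Choose $Q_{ij}$ of norm one with $\langle Q_{ij},T_{ij}\rangle=\tau_{ij}$. By the first two relations and the Cauchy–Schwarz inequality, the matrix with blocks $\mu_{ij}(u)Q_{ij}/(a_ib_j)$ has norm at most one.

If $u\in A_l\cup B_l$, this matrix is supported on $i\le l\le j$, because $u$ lies between $x$ and $2u-x$. That corner of $T$ has trace norm at most $d$. Hence
$$\sum_{i\le j}\frac{\mu_{ij}(u)\,\tau_{ij}}{a_ib_j}\le d .$$
Integration over $u$ gives $\sum a_i\tau_{ij}b_j\le4d$.

For the other bound, let $\ell_{ij}=\sum_{l=i}^j(a_l^2+b_l^2)$. Each corner satisfies $\sum_{i\le l\le j}\tau_{ij}^2\le d$, so $\sum_{i\le j}\tau_{ij}^2\ell_{ij}\le2d$. Also
$$\sum_{i\le j}\frac{a_i^2b_j^2}{\ell_{ij}}\le\sum_ia_i^2\int_{a_i^2}^{2}\frac{dx}{x}=\sum_ia_i^2\log\frac2{a_i^2}\le\log2k .$$
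The Cauchy–Schwarz inequality completes the proof. ||

The next lemma assigns stock to demand, using only scalar fractions of each lot.

**Lemma 2.2:**

Let $E_i,F_i\ge0$ $(i=1,\dots,k)$, and suppose $\sum_{i\le j}E_i\le\sum_{i\le j}F_i$ for every $j$. Then there are numbers $c_{ij}\ge0$ such that

$$E_j\le\sum_{i\le j}c_{ij}F_i\quad\text{for all }j,\qquad\quad \sum_{j\ge i}c_{ij}\le N\quad\text{for all }i. \tag{2.1}$$

For $d=1$ the bound $N$ may be replaced by $1$.

**Proof:**

For $d=1$, fill the demands $E_j$ in turn from the available stock, and let $c_{ij}$ be the fraction of $F_i$ spent on $E_j$.

In general we may take the $F_i$ positive definite, since the admissible arrays $c$ form a compact set. Put
$$S_j=\sum_{i\le j}(F_i-E_i)\ge0,\qquad U_j=S_{j-1}+F_j=S_j+E_j .$$
We use a triangular factorization of a familiar kind [cf. Arveson (1975), Dewilde and van der Veen (1998)]. Given $x_1,\dots,x_k\in\mathbb R^d$, set $f_{k+1}=0$ and define

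$$U_if_i=E_i^{1/2}x_i+S_if_{i+1},\qquad (Tx)_i=F_i^{1/2}f_i . \tag{2.2}$$

Then $T$ is block upper triangular. If $x_j=0$ for $j<l$, the vectors $f_1,\dots,f_l$ are linear functions of $f_l$. So every corner has rank at most $d$.

Take the inner product of the first equation in (2.2) with $f_i$. Since $U_i=E_i+S_i$, the Cauchy–Schwarz inequality gives
$$|(Tx)_i|^2+f_i^{\mathsf T}S_{i-1}f_i=f_i^{\mathsf T}U_if_i\le|x_i|^2+f_{i+1}^{\mathsf T}S_if_{i+1}.$$
Summing over $i$ shows that $\|T\|\le1$. Lemma 2.1 therefore applies.

Summing (2.2) itself gives $\sum F_if_i=\sum E_i^{1/2}x_i$, that is, $E_j^{1/2}=\sum_iF_i^{1/2}T_{ij}$. After transposing, we have for every $v\in\mathbb R^d$

$$|E_j^{1/2}v|\le\sum_i\tau_{ij}\,|F_i^{1/2}v| . \tag{2.3}$$

Let $N'>N$, and put
$$p=\sum_{r\ge0}(\tau\tau^{\mathsf T}/N')^r\mathbf 1,\qquad q=\tau^{\mathsf T}p,\qquad c_{ij}=\tau_{ij}q_j/p_i .$$
The entries of $p$ are positive, and $\sum_jc_{ij}=(\tau\tau^{\mathsf T}p)_i/p_i\le N'$. By (2.3) and the Cauchy–Schwarz inequality,
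$$v^{\mathsf T}E_jv\le\Big(\sum_i\tau_{ij}p_i\Big)\Big(\sum_i\frac{\tau_{ij}}{p_i}\,v^{\mathsf T}F_iv\Big)=\sum_ic_{ij}\,v^{\mathsf T}F_iv .$$
Let $N'$ decrease to $N$ and use compactness again. ||

A sequence of numbers has a least increasing majorant, its running maximum. For matrices there is the following substitute.

**Theorem 2.3:**

For any $G_1,\dots,G_k\ge0$ there are matrices $X_1\le\dots\le X_k$ such that
$$G_i\le X_i\le N\bar G_i\qquad(i=1,\dots,k),$$
where $\bar G_i$ is some convex combination of $G_1,\dots,G_i$.

**Proof:**

Consider the convex set of arrays $(X_i-G_i,\ N\bar G_i-X_i)_{i\le k}$, where $0\le X_1\le\dots\le X_k$ and the $\bar G_i$ range over all such combinations. By compactness it suffices to find, for each $\varepsilon>0$, a member all of whose $2k$ components exceed $-\varepsilon I$.

Suppose there is none. The separation theorem gives $E_i,F_i\ge0$, not all zero, such that on the whole set
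$$\sum_i\langle E_i,X_i-G_i\rangle+\sum_i\langle F_i,N\bar G_i-X_i\rangle\le-\varepsilon\sum_i\operatorname{tr}(E_i+F_i)<0 .$$
We may add one arbitrarily large nonnegative matrix to each of $X_j,\dots,X_k$. It follows that $\sum_{i\ge j}E_i\le\sum_{i\ge j}F_i$ for every $j$. Taking $X=0$, we also get

$$N\sum_i\max_{j\le i}\langle F_i,G_j\rangle<\sum_j\langle E_j,G_j\rangle . \tag{2.4}$$

Lemma 2.2, with the order reversed, gives $E_j\le\sum_{i\ge j}c_{ij}F_i$ with $\sum_{j\le i}c_{ij}\le N$. Since $G_j\ge0$, the right side of (2.4) is then at most its left side. This is a contradiction. ||

**The Example**

We give each coordinate block its own time scale. Any pair of times meets essentially one scale, but an increasing majorant must pay for all of them. Widely separated scales play a similar part in the example of Foguel (1964) of a power-bounded operator which is not similar to a contraction.

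**Theorem 2.4:**

Let $m\ge1$, let $h\in\{1,2,4,\dots\}$, and put $n=h4^m$. For $0<\varepsilon<1$ there are vectors $r_1,\dots,r_n,v_1,\dots,v_n\in\mathbb R^{mh}$ such that

$$|r_s^{\mathsf T}v_t|\le1+\varepsilon\qquad\text{whenever } s\le t, \tag{2.5}$$

while every sequence $X_1\le\dots\le X_n$ with $X_s\ge r_sr_s^{\mathsf T}$ satisfies

$$\frac1n\sum_{t=1}^nv_t^{\mathsf T}X_tv_t\ge\frac{m^2h}{4}. \tag{2.6}$$

**Proof:**

Let $H$ be an $h\times h$ matrix with entries $\pm1$ and $HH^{\mathsf T}=hI$. Let $R=m/\varepsilon$. Label the times $1,\dots,n$ by the triples
$$s=(a,\sigma,l)\in\{0,1\}^m\times\{\pm1\}^m\times\{1,\dots,h\},$$
in an order in which the word $a$ is lexicographically nondecreasing. Let $[a]_j$ be the integer with binary digits $a_1\dots a_{j-1}$, so that $[a]_1=0$. The vectors $r_s$ and $v_s$ consist of $m$ blocks of length $h$. Their $j$th blocks are, respectively,
$$\sigma_j(1-a_j)\,R^{[a]_j}\,e_l\qquad\text{and}\qquad\sigma_j\,a_j\,R^{-[a]_j}\,He_l .$$

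Let $s\le t$ have words $a$ and $b$. Then $[a]_j\le[b]_j$, and block $j$ contributes
$$\pm(1-a_j)\,b_j\,R^{[a]_j-[b]_j}$$
to $r_s^{\mathsf T}v_t$. This is at most $1/R$ in absolute value, except at the first place where $a$ and $b$ differ. There it is $\pm1$. This proves (2.5).

Now let $X$ be an increasing majorant, and put $\Delta_i=X_i-X_{i-1}$ with $X_0=0$. Since $X_s\ge r_sr_s^{\mathsf T}$, we can write $r_s=X_sf_s$ with $f_s^{\mathsf T}X_sf_s\le1$. Define vectors in $(\mathbb R^{mh})^n$ by
$$p_s=(\Delta_1^{1/2}f_s,\dots,\Delta_s^{1/2}f_s,0,\dots,0),\qquad q_t=(\Delta_1^{1/2}v_t,\dots,\Delta_t^{1/2}v_t,0,\dots,0).$$
Then

$$|p_s|\le1,\qquad|q_t|^2=v_t^{\mathsf T}X_tv_t,\qquad p_s^{\mathsf T}q_t=r_s^{\mathsf T}v_t\quad(s\le t). \tag{2.7}$$

For each $j\le m$, each binary word $\alpha$ of length $j-1$, and each $i\le h$, define two functions of $s=(a,\sigma,l)$:
$$\xi(s)=\sigma_j\,\mathbf 1\{a\text{ begins with }\alpha0\}\,\mathbf 1\{l=i\},\qquad \eta(s)=\sigma_j\,\mathbf 1\{a\text{ begins with }\alpha1\}\,H_{il}.$$
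The functions $\xi$ are mutually orthogonal, and so are the functions $\eta$. For different $j$ this follows by summing over $\sigma$. For equal $j$ it follows from disjointness of supports or from orthogonality of the rows of $H$. With $\nu=n2^{-j}$ we have $|\xi|^2=\nu/h$ and $|\eta|^2=\nu$.

In $\sum_s\xi(s)r_s$ and $\sum_t\eta(t)v_t$, the sum over $\sigma$ removes every block but the $j$th. The remaining blocks are $(\nu/h)R^{[\alpha]}e_i$ and $\nu R^{-[\alpha]}e_i$, where $[\alpha]$ is the integer with digits $\alpha$. The support of $\xi$ precedes that of $\eta$, so (2.7) gives
$$\Big(\sum_s\frac{\xi(s)}{|\xi|}\,p_s\Big)^{\mathsf T}\Big(\sum_t\frac{\eta(t)}{|\eta|}\,q_t\Big)=\frac{n2^{-j}}{\sqrt h}.$$

There are $2^{j-1}h$ pairs $(\alpha,i)$ for each $j$, so these quantities total $mn\sqrt h/2$. By the inequalities of Cauchy–Schwarz and Bessel,
$$\frac{m^2n^2h}{4}\le\sum_s|p_s|^2\sum_t|q_t|^2\le n\sum_tv_t^{\mathsf T}X_tv_t .\qquad||$$

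## 3. THE DUAL PROBLEM FOR MATRICES

We write $W_i=\sum_{j\le i}w_j$, and $Z_i=\sum_{j\le i}z_jw_j$ for a plan $z$. The first step is to fit the majorant of Theorem 2.3 under the total demand.

**Lemma 3.1:**

Under (1.2), there is a plan whose cumulative sums $X_i$ satisfy $X_i\le NZ_i$ for every $i$ and every plan $z$.

**Proof:**

All the matrices involved lie between $0$ and $G_k$. After restricting to the range of $G_k$ and changing coordinates, we may assume $G_k=I$. For $\delta>0$ the maps
$$\varphi(A)=(1+\delta)\big((1+\delta)I-A\big)^{-1}-I,\qquad\psi(A)=(1+\delta)\big(I-(I+A)^{-1}\big)$$
preserve order, on $0\le A\le I$ and on $A\ge0$ respectively. Moreover $\psi(\varphi(A))=A$ and $\psi(NA)\le N\psi(A)$.

Apply Theorem 2.3 to the matrices $\varphi(G_i)$, and call the resulting majorant $\tilde X$. For every plan, $G_j\le Z_i$ when $j\le i$. Hence $\tilde X_i\le N\varphi(Z_i)$. The increasing sequence $X_i=\psi(\tilde X_i)$ therefore satisfies
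$$G_i\le X_i\le(1+\delta)I,\qquad X_i\le NZ_i .$$
Any limit point as $\delta\to0$ has the required properties. ||

**Theorem 3.2:**

Under (1.2), there is one plan which has factor $eN$ for every single-index cost and factor $16e\,d^2N$ for every cost. If all $g_i\ge0$, then $N$ may be replaced by $1$ in both factors.

**Proof:**

Take $X$ from Lemma 3.1 and put $L=N$. If all $g_i\ge0$, take instead $X=G$ and $L=1$.

We smooth $X$ over windows of ratio $e$, a device also used in speed scaling [cf. Bansal, Kimbrel and Pruhs (2007)]. Let $X(t)$ equal $0$ for $t<W_1$, equal $X_i$ on $[W_i,W_{i+1})$, and equal $X_k$ for $t\ge W_k$. Put
$$Y(t)=\int_t^{et}X(s)\,\frac{ds}{s},\qquad y(t)=Y'(t)=\frac{X(et)-X(t)}{t}\ge0 .$$
Then $Y$ vanishes near $0$, $Y(t)\ge X(t)$, and $Y(W_k)=G_k$. So the means $y_i$ of $y(t)$ over the periods $(W_{i-1},W_i]$ form a plan.

Let $z$ be any plan, regarded as a step function vanishing after $W_k$. Then $X(t)\le L\int_0^tz$. Fix $u\in[W_1/e,W_1)$, and set $t_j=e^ju$. Let $J_0=(0,t_1]$ and $J_j=(t_j,t_{j+1}]$ for $j\ge1$. The matrices
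$$E_j=X(t_{j+1})-X(t_j)=t_j\,y(t_j),\qquad F_j=L\int_{J_j}z\qquad(j\ge0)$$
vanish for large $j$ and satisfy the hypothesis of Lemma 2.2. We obtain coefficients $c_{ij}$ with row sums at most $C=16d^2$. With $\lambda=eLC$,
$$\frac{y(t_j)}{\lambda}\le\sum_{i\le j}\frac{c_{ij}}{C\,t_{j+1}}\int_{J_i}z .$$

Since $c_{ij}\le C$, the right side integrates $z$ against a measure of mass at most one. Monotonicity, convexity and $\Theta(0)=0$ now give
$$\sum_jt_j\,\Theta\big(y(t_j)/\lambda\big)\le\frac1{eC}\sum_{i\le j}c_{ij}\int_{J_i}\Theta(z)\le\int_0^\infty\Theta(z).$$

Integrate with respect to $du/u$ over $[W_1/e,W_1)$, which has mass one. Since $y(t)=0$ for $t<W_1/e$, the left side becomes $\int_0^\infty\Theta(y(t)/\lambda)\,dt$. By Jensen's inequality this is at least $\sum\Theta(y_i/\lambda)w_i$.

For a single-index cost, apply the scalar case of Lemma 2.2 to $\langle M,E_j\rangle$ and $\langle M,F_j\rangle$. The same argument then holds with $C=1$. ||

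**Theorem 3.3:**

Let $m\ge1$ and $h\in\{1,2,4,\dots\}$, with $mh\le d$ and $h4^m<k$. Let $0<\lambda<m^2h/4$. Then there are weights, and data satisfying (1.2), for which no plan has factor $\lambda$ for all the costs
$$\Theta(y)=(v^{\mathsf T}yv-c)_+,\qquad v\in\mathbb R^d,\ c>0 .$$

**Proof:**

Choose $\varepsilon\in(0,1)$ with $m^2h/(4\lambda)-\varepsilon>(1+\varepsilon)^3$. Take the vectors of Theorem 2.4, placed in the first $mh$ coordinates of $\mathbb R^d$.

For $v_t\ne0$, let $\Pi_t$ be the orthogonal projection on $v_t^\perp$. By (2.5), for $s\le t$,
$$r_sr_s^{\mathsf T}\le(1+\varepsilon)^3\,\frac{v_tv_t^{\mathsf T}}{|v_t|^4}+\Big(1+\frac1\varepsilon\Big)\max_j|r_j|^2\ \Pi_t=:P_t .$$
Note that $v_t^{\mathsf T}P_tv_t=(1+\varepsilon)^3$.

Choose $\kappa$ so that $\kappa I$ exceeds every $P_t$ and every $r_sr_s^{\mathsf T}$. Choose an integer $\omega$ exceeding $2/\varepsilon$ and every $\kappa|v_t|^2$. The data are
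$$w_i=\omega^{2i},\qquad G_i=r_ir_i^{\mathsf T}\quad(i\le n),\qquad G_i=\kappa I\quad(n<i\le k).$$

Let $y$ be any plan. Its cumulative sums form an increasing majorant, so (2.6) supplies a $t\le n$ with $v_t^{\mathsf T}Y_tv_t\ge m^2h/4$. Use the cost with $v=v_t$ and $c=\omega^{-2t-1}$. Then
$$\sum_i\Theta(y_i/\lambda)\,w_i\ge\frac{v^{\mathsf T}Y_tv}{\lambda}-cW_t\ge\frac{m^2h}{4\lambda}-\varepsilon .$$

Compare the plan which makes $P_t$ in period $1$, makes $\kappa I-P_t$ in period $t+1$, and makes nothing else. In period $t+1$ its rate in the direction $v$ is at most $\kappa|v|^2\omega^{-2t-2}\le c$, which costs nothing. Its total cost is therefore at most $v^{\mathsf T}P_tv=(1+\varepsilon)^3$. So $y$ does not have factor $\lambda$. ||

**Corollary 3.4:**

The relations (1.3) hold.

**Proof:**

The upper bounds follow from Theorem 3.2, since $16e<44$. For the first lower bound, take $m=d$ and $h=1$ in Theorem 3.3.

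For $k>4d^2$, take
$$m=\min\{d,\ \lfloor\log_4((k-1)/d)\rfloor\}\ge\min\{d,\ \tfrac14\log_4k\},$$
and let $h$ be the largest power of two not exceeding $d/m$. Then $h4^m<k$ and $m^2h/4\ge md/8$. ||

**Remark:**

The bound $d^2/4$ persists with equal weights, for larger $k$. Split period $i$ of the example into $w_i$ unit periods, and require cumulative production at least $0$ at the new times. The proof is unchanged.

**Remark:**

The condition $G_i\le G_k$ is needed for a plan to exist. The condition $G_i\ge0$ cannot be omitted from Theorem 3.2 either. Let $w=(1,\omega)$, $G_1=\operatorname{diag}(1,-1)$ and $G_2=3I$. For either $x=(\sqrt2,\pm1)^{\mathsf T}$, the choice $Z_1=xx^{\mathsf T}$ defines a plan. That plan pays nothing under the cost $(v^{\mathsf T}yv-3/\omega)_+$, where $v$ is a unit vector orthogonal to $x$. A plan with factor $\lambda$ thus has $v^{\mathsf T}y_1v\le3\lambda/\omega$ for two independent vectors $v$. For large $\omega$ this is incompatible with $y_1\ge0$ and $y_1\ge G_1$.

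## 4. APPLICATIONS

**Nested Ellipsoids**

John (1948) approximates one symmetric convex body in $\mathbb R^d$ by an ellipsoid to within a factor $\sqrt d$. For a growing sequence of bodies, the streaming algorithms of Woodruff and Yasuda (2022) and of Makarychev, Manoj and Ovsiankin (2022) produce growing ellipsoids. They do so without seeing the later bodies, but their factors for real data increase with a condition number. When the whole sequence is known, the correct order is as follows.

**Theorem 4.1:**

Let $B_1\subset\dots\subset B_k$ be convex bodies in $\mathbb R^d$, symmetric about $0$. There are ellipsoids $\mathcal E_1\subset\dots\subset\mathcal E_k$, centered at $0$, with
$$B_i\subset\mathcal E_i\subset\min\{4d,\ \sqrt{2d\log2k}\,\}\,B_i .$$
For $k>4d^2$ this factor is best possible up to an absolute constant. For $k\ge4^d$ it cannot be replaced by a number smaller than $d/2$.

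**Proof:**

By approximation and compactness we may take the $B_i$ to be polytopes. The proof of Theorem 2.3 applies equally when each $G_i$ is replaced by a finite set of nonnegative matrices, listed one after another. This gives the factor $4d$ as follows. List the matrices $xx^{\mathsf T}$ for the vertices $x$ of $B_1$, then of $B_2$, and so on. Let $X$ be the majorant at the end of the list for $B_i$, and let $\mathcal E_i$ have support function $(v^{\mathsf T}Xv)^{1/2}$. Then
$$\max_{x\in B_i}(x^{\mathsf T}v)^2\le v^{\mathsf T}Xv\le16d^2\max_{x\in B_i}(x^{\mathsf T}v)^2 .$$

For the second factor, the logarithm must count bodies and not vertices. Impose the upper constraints of Theorem 2.3 only at the ends of the $k$ lists. In the separation argument, at most $k$ of the $F_i$ are then nonzero. In Lemma 2.2, make the $U_i$ invertible by adding $\varepsilon I$ to $F_1$ only. In the reversed order, $F_1$ is one of these $k$ matrices. The matrix $T$ now has at most $k$ nonzero block rows. In the last step of Lemma 2.1 we may therefore take $a$ to have at most $k$ nonzero entries, and the bound $2d\log2k$ follows.

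For the lower bounds, let $B_t$ be the convex hull of $\pm r_1,\dots,\pm r_t$ and a sufficiently small fixed ball. By (2.5) its support function at $v_t$ is at most $1+\varepsilon$. By (2.6), some $\mathcal E_t$ has support function at least $m\sqrt h/2$ at $v_t$. Choose $m$ and $h$ as in Corollary 3.4, and repeat the last body if necessary. ||

**Production Planning for Several Goods**

Now let $g_i\ge0$ and $y_i$ be vectors in $\mathbb R^d$, ordered coordinatewise. Plans, costs and factors are defined as before. The goods share a joint cost, and the best factor can be found exactly.

**Theorem 4.2:**

The plan formed from the $d$ separate isotonic regressions has factor $d$ for every cost. For every $\lambda<d$ there are weights and demands, with $k=d$, for which no plan has factor $\lambda$ for every cost.

**Proof:**

Superscripts denote goods. Let $y$ be the stated plan and $z$ any other. Convexity, the theorem of Barlow and Brunk, and monotonicity give in turn
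$$\sum_i\Theta(y_i/d)w_i\le\frac1d\sum_{a,i}\Theta(y_i^ae_a)w_i\le\frac1d\sum_{a,i}\Theta(z_i^ae_a)w_i\le\sum_i\Theta(z_i)w_i .$$

Conversely, let $w_a=\omega^a$ and $g_aw_a=e_a$, with $\omega\ge2$. Suppose $y$ has factor $\lambda$ for every cost. The plan $g$ pays nothing under $(y^a-1/w_a)_+$, so $y_i^a\le\lambda/w_a$ for all $i$. At most $2\lambda/\omega$ of good $a$ is thus made before period $a$. Hence $y_a^aw_a\ge1-2\lambda/\omega$.

Under the cost $\max_ay^a$, making everything in the first period costs $1$. Therefore $d(1-2\lambda/\omega)\le\lambda$, which fails for large $\omega$ if $\lambda<d$. ||

## 5. MAXIMUM LIKELIHOOD ESTIMATION OF ORDERED COVARIANCE MATRICES

Let $g_i$ be the positive definite second moment matrix of a sample of size $w_i$ from $N(0,\Sigma_i)$. Here it is convenient to let $i=0,\dots,k$. Suppose that $\Sigma_0\ge\dots\ge\Sigma_k$. In terms of $\Lambda_i=\Sigma_i^{-1}$, the likelihood problem is

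$$\text{Maximize}\quad\sum_i\big[\log\det\Lambda_i-\langle\Lambda_i,g_i\rangle\big]w_i\qquad\text{Subject to}\quad\Lambda_0\le\dots\le\Lambda_k .$$

The objective is strictly concave. Let $y$ be a decreasing positive definite sequence, and put $S_i=Y_i-G_i$. Then $y$ is the maximum likelihood estimate of $\Sigma$ provided that

$$S_i\ge0,\qquad\langle S_i,\ y_{i+1}^{-1}-y_i^{-1}\rangle=0\quad(i<k),\qquad S_k=0 \tag{5.1}$$

[cf. Calvin and Dykstra (1991)]. Indeed, summation by parts shows that the derivative of the objective at $y^{-1}$, toward any feasible $\Lambda$, is $-\sum_{i<k}\langle S_i,\Lambda_{i+1}-\Lambda_i\rangle\le0$.

For $d=1$ the estimate is $g^*$, so it is the natural candidate for the plan of Theorem 3.2. In that case it never exceeds the largest sample variance. For $d=2$ it can exceed it by any factor.

**Theorem 5.1:**

For every $\varepsilon>0$ there are $k$ and bivariate samples such that $(g_i)_{11}\le\varepsilon$ for every $i$, while the maximum likelihood estimate $y$ has $(y_0)_{11}=1$.

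**Proof:**

Choose $0<\alpha<\frac12$ with $4\alpha^2\le\varepsilon$, and let $\beta\in(0,\alpha)$ satisfy $\tan\beta=\frac12\tan\alpha$. Put
$$p=(\cos\alpha,\sin\alpha)^{\mathsf T},\qquad q=(\cos\beta,\sin\beta)^{\mathsf T},$$
and let $p_\perp,q_\perp$ be their counterclockwise rotations through a right angle. Define
$$A=pq^{\mathsf T}+\tfrac12p_\perp q_\perp^{\mathsf T}.$$
Then $Aq=p$ and $AA^{\mathsf T}=pp^{\mathsf T}+\frac14p_\perp p_\perp^{\mathsf T}\le I$. The first row of $A$ is $(\gamma,0)$, where $\gamma^2=\cos^2\alpha+\frac14\sin^2\alpha<1$.

Let $\delta=2\alpha^2$, $w_0=2$, and $w_i=2^i$ for $i\ge1$. Set $y_i=A^i(A^i)^{\mathsf T}$, and
$$S_i=2^{i+1}(1-\delta)\,A^ipp^{\mathsf T}(A^i)^{\mathsf T}\quad(0\le i<k),\qquad S_{-1}=S_k=0 .$$
Define the data by $g_i=y_i-(S_i-S_{i-1})/w_i$. The sequence $y$ decreases, and
$$y_{i+1}^{-1}-y_i^{-1}=3\,(A^{-i})^{\mathsf T}p_\perp p_\perp^{\mathsf T}A^{-i}.$$
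So (5.1) holds. It remains to examine the $g_i$.

*Case 1: $i=0$.* The matrix $g_0=I-(1-\delta)pp^{\mathsf T}$ is positive definite, and $(g_0)_{11}\le\delta+\sin^2\alpha\le\varepsilon$.

*Case 2: $0<i<k$.* Here
$$g_i=A^i\big[\delta I+(1-\delta)B\big](A^i)^{\mathsf T},\qquad B=I-2pp^{\mathsf T}+qq^{\mathsf T}.$$
The matrix $B$ has trace $1$ and determinant $-2\sin^2(\alpha-\beta)$. Its least eigenvalue therefore exceeds $-\delta$, and $g_i$ is positive definite. Since $B_{11}\le2\sin^2\alpha$, we have $(g_i)_{11}\le\gamma^{2i}(\delta+2\alpha^2)\le\varepsilon$.

*Case 3: $i=k$.* The matrix $g_k=A^k[I+(1-\delta)qq^{\mathsf T}](A^k)^{\mathsf T}$ is positive definite, and $(g_k)_{11}\le2\gamma^{2k}\le\varepsilon$ for large $k$.

Finally, every positive definite $2\times2$ matrix is the second moment matrix of a sample of any given size $w_i\ge2$. ||

For these data the plan $g$ pays nothing under the single-index cost $(y_{11}-\varepsilon)_+$. The maximum likelihood estimate thus has no factor below $1/\varepsilon$. For the same data, the plan of Theorem 3.2 has factor $e$ for every single-index cost.
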